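# Global Behavior of Learning with Memory Asymmetry from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short proof of the results of Fujimoto, Ariu, and Abe on zero-sum games in which player X reacts to the last action of a memoryless player Y. They proved monotonicity theorems for two quantities and combined them, in two stages, to obtain global convergence in matching pennies. We use only that the payoff is linear in X's strategy and quadratic in Y's. This gives one identity for the divergence from an arbitrary reference point. With a Nash equilibrium as the reference, the identity yields their divergence theorem, now also for boundary equilibria. With the strategy that copies Y's last action as the reference, it yields a Lyapunov function for matching pennies that is monotone from the start. Global convergence then follows without either monotonicity theorem.

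## 1 Introduction

Learning in games asks whether players who improve their own payoffs arrive at a Nash equilibrium. In zero-sum games they often do not. Even in matching pennies, the replicator dynamics circle the equilibrium forever [7].

The usual tool for such dynamics is the Kullback-Leibler (KL) divergence from a fixed reference strategy. Its use, in product form, goes back at least to Hofbauer, Schuster, and Sigmund [6]. In zero-sum games without memory, the divergence from an interior equilibrium is conserved, and that from a boundary equilibrium does not increase [8]. For an arbitrary reference, its derivative is a difference of payoffs [1, Lemma 5.5].

Memory changes this picture. Learning can move away from the equilibrium when both players have memory [3]. When only one has memory, that player learns to make the opponent's payoff concave, which produces local convergence [4]. Fujimoto, Ariu, and Abe [5] gave a global analysis for a reactive player against a memoryless one. They showed that a divergence $D$ decreases under a definiteness condition (their Thm. 1), that a family of functions $H$ increases (Thm. 2), and that Y's strategy converges in matching pennies (Cor. 1). Their convergence proof uses $H$ to bring the trajectory into the region where $D$ decreases, and then uses $D$. We know of no other proof.

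This study proves all three results, under the same numbering, with two simplifications. First, the expansion of a quadratic form replaces the evaluation of five groups of index sums in Thm. 1. It also removes an indifference assumption used in that evaluation. Second, we prove convergence with one function, by measuring divergence from the copying strategy. The free reference point is a standard device [1], and our calculation for Thm. 2 is that of [5] in vector form. What we add is the identity for games with memory and this choice of reference.

## 2 Preliminary

### 2.1 Settings

Players X and Y have $m_{\sf X}$ and $m_{\sf Y}$ actions. X's payoff matrix is $U\in\mathbb R^{m_{\sf X}\times m_{\sf Y}}$, and Y's is $-U$. Y's strategy is a probability vector $y$. X's reactive strategy is a matrix $X=(x_{i|j})$, whose column $x_j$ is the distribution of X's action after Y has played $j$.

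A *zero-sum vector* is a nonzero vector whose entries add up to $0$. A square matrix $M$ is *positive definite for zero-sum vectors* if $\delta^{\rm T}M\delta>0$ for every such $\delta$.

### 2.2 Stationary State and Expected Payoff

In the stationary state, X's action has distribution $Xy$ and is independent of Y's current action. X's expected payoff is therefore

$$u(X,y):=(Xy)^{\rm T}Uy. \tag{1}$$

We use this formula for all real matrices and vectors. It is **linear in $X$ and a quadratic form in $y$**.

### 2.3 Nash Equilibrium

Let $(x^*,y^*)$ be a Nash equilibrium of the game without memory, with value $u^*$. Thus, for all probability vectors $x$ and $y$,

$$x^{\rm T}Uy^*\le u^*\le x^{*\rm T}Uy. \tag{2}$$

The proofs in [5] use the stronger indifference condition

$$Uy^*=u^*\mathbf 1,\qquad U^{\rm T}x^*=u^*\mathbf 1, \tag{3}$$

which holds when the equilibrium has full support. We assume Eq. (3) only where we say so. We write ${\rm d}y:=y-y^*$.

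### 2.4 Learning Algorithm: Replicator Dynamics

The dynamics of [5] are

$$\dot x_{i|j}=x_{i|j}\Big(\frac{\partial u}{\partial x_{i|j}}-x_j\cdot\nabla_{x_j}u\Big),\qquad
\dot y_j=-y_j\Big(\frac{\partial u}{\partial y_j}-y\cdot\nabla_yu\Big). \tag{4}$$

This vector field is polynomial and preserves the compact strategy space, so solutions exist for all time. Each coordinate is either always zero or always positive.

## 3 Theory on Learning Dynamics

We first state the identity and then treat the two quantities of [5]. Appendix A contains the full proofs.

### 3.1 Identity for an Arbitrary Reference Point

Fix any pair of strategies $(\bar X,\bar y)$, called the reference, and define

$$L(X,y):=\sum_j\bar x_j\cdot\log x_j+\bar y\cdot\log y. \tag{5}$$

Logarithms are entrywise, and terms of weight zero are omitted. Up to a constant, $-L$ is the total KL divergence from the reference.

**Lemma 1 (Derivative of $L$).** *Wherever $L$ is finite,*

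$$\dot L=u(\bar X,y)-u(X,\bar y)+u(X,y-\bar y). \tag{6}$$

*Proof Sketch.* Under Eq. (4), $\dot L$ is the difference of two directional derivatives of $u$. Since $u$ is linear in $X$ and quadratic in $y$, both can be written exactly through values of $u$ (see Appendix A.1). ∎

The first two terms also appear in games without memory. The third is the effect of memory: it measures the curvature of the payoff in $y$.

### 3.2 Conditional-Sum Divergence

With $D_{\rm KL}(r\|p):=r\cdot\log r-r\cdot\log p$, the first quantity of [5] is

$$D(X,y):=\sum_jD_{\rm KL}(x^*\|x_j)+D_{\rm KL}(y^*\|y).$$

**Theorem 1 (Decrease of $D$).** *For every Nash equilibrium, wherever $D$ is finite,*

$$\dot D\le-{\rm d}y^{\rm T}X^{\rm T}U\,{\rm d}y,$$

*with equality under Eq. (3). In particular, if $X^{\rm T}U$ is positive definite for zero-sum vectors, then $\dot D<0$ whenever $y\ne y^*$.*

*Proof Sketch.* Take the equilibrium as the reference. By Eq. (2), the first two terms of Eq. (6) have a nonnegative total (see Appendix A.2). ∎

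### 3.3 Family of Lyapunov Functions

For a zero-sum vector $\delta\in\mathbb R^{m_{\sf X}}$ and a strategy $X$ with positive entries, the second quantity of [5] is

$$H(X;\delta):=\delta^{\rm T}U(\log X)^{\rm T}\delta.$$

**Theorem 2 (Increase of $H$).** *In every game, $\dot H=(\delta^{\rm T}Uy)^2\ge0$. If Eq. (3) holds and $y^*$ is Y's only equilibrium strategy, then $\dot H=0$ for all $\delta$ if and only if $y=y^*$.*

*Proof Sketch.* Pairing $\log x_j$ with $\delta$ removes the normalizing term of Eq. (4) (see Appendix A.3). ∎

Both hypotheses of the second sentence are implicit in the proof in [5], and neither can be dropped (see Appendix B).

## 4 Application: Global Convergence

### 4.1 Example: Matching Pennies

Matching pennies has $U=ee^{\rm T}$ with $e=(1,-1)^{\rm T}$, and $x^*=y^*=(1/2,1/2)$. As the reference, we take $\bar y=y^*$ and the identity matrix $\bar X=I$, the strategy that copies Y's last action. Then Eq. (5) reads

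$$L=\log\big(x_{1|1}\,x_{2|2}\sqrt{y_1y_2}\big). \tag{7}$$

**Corollary 1 (Global convergence).** *In matching pennies, $y(t)\to y^*$ whenever $x_{1|1}x_{2|2}y_1y_2>0$ at $t=0$. This includes every interior initial state.*

*Proof Sketch.* Lemma 1 gives

$$\dot L=(x_{1|1}+x_{2|2})(y_1-y_2)^2. \tag{8}$$

Since $L$ never decreases, the first factor stays away from zero. Since $L\le0$, the second factor must then tend to zero (see Appendix A.4). ∎

The condition on the initial state loses nothing. From every other initial state, except one rest point, $y(t)$ does not converge to $y^*$ (see Appendix B).

### 4.2 Global Behavior by One Quantity

*Why one stage suffices:* The memory term of Eq. (6) equals $(x_{1|1}+x_{2|2}-1)(y_1-y_2)^2$, which has no fixed sign. The equilibrium reference earns $0$ against $y$ and cannot offset it. This is why the argument of [5] must wait until $X^{\rm T}U$ becomes positive definite. The copying reference earns $(y_1-y_2)^2$, which cancels the negative part exactly. Our proof therefore needs no second quantity, no definiteness condition, and no case distinction on the limit of $H$.

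*Remark:* Up to a constant, Eq. (7) equals $\frac14H(X;e)-D$. The coefficient is forced. A smaller one loses monotonicity, and a larger one loses the upper bound.

## 5 Conclusion

This study reproved the two theorems and the convergence result of [5]. The divergence theorem and global convergence are two instances of one identity, with the equilibrium and the copying strategy as references. The exact cancellation in Eq. (8) uses the structure of matching pennies. We do not settle the conjecture of [5] on convergence in general zero-sum games.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

The entries of each $\bar x_j$ and of $\bar y$ add up to $1$, so Eq. (4) gives

$$\dot L=\sum_j(\bar x_j-x_j)\cdot\nabla_{x_j}u-(\bar y-y)\cdot\nabla_yu. \tag{9}$$

Because $u$ is linear in $X$ and a quadratic form in $y$,

$$\begin{aligned}
u(\bar X,y)&=u(X,y)+\textstyle\sum_j(\bar x_j-x_j)\cdot\nabla_{x_j}u,\\
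u(X,\bar y)&=u(X,y)+(\bar y-y)\cdot\nabla_yu+u(X,y-\bar y).
\end{aligned}$$

Subtracting the second line from the first gives Eq. (6). ∎

### A.2 Proof of Thm. 1

Take $\bar x_j=x^*$ for all $j$ and $\bar y=y^*$. Then $D+L$ is constant and $\bar Xy=x^*$, so Lemma 1 gives

$$\dot D=\big[(Xy^*)^{\rm T}Uy^*-x^{*\rm T}Uy\big]-{\rm d}y^{\rm T}X^{\rm T}U\,{\rm d}y.$$

Since $Xy^*$ is a probability vector, the bracket is at most $0$ by Eq. (2), and it is $0$ under Eq. (3). The last claim follows because ${\rm d}y$ is a zero-sum vector when $y\neq y^*$. ∎

### A.3 Proof of Thm. 2

Since $\sum_i\delta_i=0$ and $\nabla_{x_j}u=y_jUy$, Eq. (4) gives $\frac{\rm d}{{\rm d}t}(\delta\cdot\log x_j)=y_j\,\delta^{\rm T}Uy$. Multiplying by $(\delta^{\rm T}U)_j$ and summing over $j$ gives $\dot H=(\delta^{\rm T}Uy)^2$.

This vanishes for all $\delta$ exactly when $Uy=c\mathbf 1$ for some $c$. Under Eq. (3), $y^*$ has this property. Conversely, $Uy=c\mathbf 1$ forces $c=x^{*\rm T}Uy=u^*$. Then $y$ is an equilibrium strategy, and uniqueness gives $y=y^*$. ∎

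### A.4 Proof of Cor. 1

Put $z:=y_1-y_2$, so that ${\rm d}y=ze/2$. From $u(X,v)=(e^{\rm T}Xv)(e^{\rm T}v)$ and $e^{\rm T}Xe=2(x_{1|1}+x_{2|2}-1)$, we get

$$u(I,y)=z^2,\qquad u(X,y^*)=0,\qquad u(X,{\rm d}y)=(x_{1|1}+x_{2|2}-1)z^2.$$

Lemma 1 now gives Eq. (8). Thus $L$ is nondecreasing and at most $0$, so it converges. By Eq. (7), $x_{1|1}\ge\exp L(t)\ge\exp L(0)>0$, and hence

$$z^2\le\exp(-L(0))\,\dot L.$$

It remains to show $\dot L\to0$, which is Barbălat's lemma (see [2]). We include the argument. As a polynomial in $(X,y)$, $\ddot L$ is bounded in absolute value by some $K$. For every $h>0$, Taylor's formula gives

$$|\dot L(t)|\le\frac{|L(t+h)-L(t)|}{h}+\frac{Kh}{2}. \tag{10}$$

Letting $t\to\infty$ and then $h\to0$ gives $\dot L\to0$. Hence $z\to0$, that is, $y\to y^*$. ∎

## B Connection to the original statements

This section checks that our statements have the full strength of those in [5]. Appendix A does not depend on it.

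*Definiteness:* Definition 1 of [5] prints "$<0$". Its proofs and its Appendix B use "$>0$", as we do.

*Equality in Thm. 2:* As in the proof in [5], equality means that $\dot H=0$ for all $\delta$. Uniqueness cannot be dropped, because $U=0$ satisfies Eq. (3) and has $\dot H=0$ at every $y$.

Eq. (3) cannot be dropped either. Append the strictly dominated row $(-2,-2)$ to matching pennies. Then $y^*=(1/2,1/2)$ is still unique, but $\delta=(1,0,-1)$ gives $\dot H=4$ at $y^*$.

*Initial states in Cor. 1:* The statement in [5] does not explicitly exclude the boundary. The following proposition shows that our condition is the exact one.

**Proposition 1 (Remaining initial states).** *In matching pennies, suppose that $x_{1|1}x_{2|2}y_1y_2=0$ at $t=0$. Then $y(t)\to y^*$ only if the initial state is the rest point $x_{1|1}=x_{2|2}=0$, $y=y^*$.*

*Proof.* Write $a:=x_{1|1}$ and $b:=x_{2|2}$, and assume $z\to0$. A pure $y$ never moves, so $y_1y_2>0$ and $ab=0$ at all times. Since $u=z[a-b+z(a+b-1)]$, Eq. (4) gives

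$$\dot z=-(1-z^2)\,[a-b+2z(a+b-1)].$$

Eq. (10), applied to $z$ in place of $L$, shows $\dot z\to0$. Hence $a-b\to0$, and $ab=0$ gives $a,b\to0$.

Now take as the reference $y^*$ and the strategy that plays the opposite of Y's last action. The corresponding function is

$$L'=\log\big((1-a)(1-b)\sqrt{y_1y_2}\big).$$

It is finite, because $1-a$ and $1-b$ tend to $1$ and so are never zero. Lemma 1 gives $\dot L'=-(2-a-b)z^2\le0$. Yet $L'$ tends to its maximum $-\log2$, so it equals this maximum throughout. The maximum is attained only at $a=b=z=0$. ∎

## C Extension to gradient descent-ascent

Appendix D of [5] extends Thms. 1 and 2 to gradient descent-ascent in the interior of the strategy space. There, $\dot x_j$ and $-\dot y$ are the gradients of $u$ with their means subtracted. Each KL divergence becomes half a squared Euclidean distance, and $H:=\delta^{\rm T}UX^{\rm T}\delta$.

Our proofs cover this case too. The function

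$$L:=-\tfrac12\sum_j\|x_j-\bar x_j\|^2-\tfrac12\|y-\bar y\|^2$$

satisfies Eq. (9), because $\bar x_j-x_j$ and $\bar y-y$ are orthogonal to $\mathbf 1$. Likewise, $\frac{\rm d}{{\rm d}t}(\delta\cdot x_j)=y_j\,\delta^{\rm T}Uy$. The rest of Appendices A.1–A.3 is unchanged.
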